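# Frequency Domain Stability Conditions and Exact Worst-Case Gains for Linearized Hybrid AC/DC Systems with Bounded Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article studies small-signal frequency and DC voltage stability in the hybrid AC/DC model of Saba and Groß, which has lossless AC lines and resistive DC lines. We fix finitely many bus types, the subnetworks to which they attach, and an upper bound on the coupling at each terminal. The numbers of buses and the lines within each subnetwork are arbitrary. We show that the worst-case gain over these systems, at each nonzero frequency, is given exactly by convex bus-level inequalities that share one complex number per subnetwork. Under regularity assumptions at zero and infinite frequency, this gives a stability condition that is strictly weaker than that of Saba and Groß and assumes neither passive buses nor equal steady-state gains. Where the condition fails, the worst-case gain is infinite. Closed-loop poles then also come arbitrarily close, provided that the bus types and subnetworks form a tree or that negative AC susceptances are admitted. Applications include a coherence bound without the algebraic connectivity and, for converters with responsive DC sources, a bound that holds for every DC network strength.

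*Index Terms*—Hybrid AC/DC systems, grid-forming control, decentralized stability conditions, worst-case gain.

## I. Introduction

High voltage DC transmission and converter-interfaced generation couple the frequencies of AC networks to the voltages of DC networks. The devices in such a system are heterogeneous and its topology changes over time. Stability conditions are therefore most useful if they can be checked bus by bus. Because such conditions restrict the design of each device, it also matters whether they can be weakened.

For AC networks, Pates and Mallada [2] gave a scale-free criterion based on a common multiplier and a bound on the coupling at each bus. Later sufficient conditions use gain and phase [3] or more general quadratic constraints [4], [5]. Line dynamics and marginally stable buses are treated in [6].

For hybrid AC/DC systems, scalable results for specific converter controls appear in [7], [8]. The closest work is that of Saba and Groß [1], which allows general bus transfer functions. Its main theorem assumes passive buses and equal steady-state converter gains on each DC network. It also assumes a coherence bound that tightens with both the strength and the condition number of the DC Laplacian. It provides neither a value for the closed-loop gain nor a converse.

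Converse results are known in robust control. The scalings of [9] are in general exact only for very few uncertainty blocks [10]. Scalings become exact when the uncertainty is enlarged to time-varying or noncommuting operators [11], [12], and related converses hold for gain and phase uncertainty [13]. These uncertainty sets do not have the sign pattern of a Laplacian. In a hybrid system that pattern must be respected on several networks at once, and the networks act on different signals of the same converter.

Our main contribution is an exact formula for the worst-case gain of the model of [1] over all systems with given bus types, subnetwork assignments, and coupling bounds. The upper bound is a multiplier argument of the kind used in [2], [9]. The main work is the matching lower bound, which holds for any number of subnetworks, in the presence of AC/DC loops, and with nonnegative line parameters. Its proof combines a hidden convexity of the bus equations with an explicit family of networks indexed by a lattice. The boundary of the lattice is made negligible by averaging over shifts, an idea familiar from [11].

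Section II describes the model, Section III states the results, and Section IV applies them to common converter controls. Section V concludes. Proofs are collected in the Appendix.

## II. Interconnected System Model

### A. Bus Dynamics

As in [1], a bus of type $i\in\mathcal N$, with $\mathcal N$ finite, is described by two transfer functions. For a converter, $g_i$ maps power to DC voltage and $k_i$ maps DC voltage to AC frequency. For example, a two-level converter has $g_i^{-1}=C_is+D_i$, where $C_i>0$ is its capacitance and $D_i\ge0$ is the sensitivity of its DC source. Dual-port grid-forming (GFM) control [8] is $k_i=\alpha_i+\beta_is$. For a machine, $g_i$ describes the rotor and governor, and $k_i=1+\gamma_is$ describes the damper windings. We write
$$\phi_i=g_i^{-1}k_i^{-1},\qquad h_i=k_i^{-1},\qquad \xi_i=\Re\phi_i,\qquad \mathcal D=\overline{\mathbb C}_+\setminus\{0\}.$$

### B. AC and DC Networks

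Let $\mathcal J$ be a finite set of AC and DC subnetworks. Each type is attached to exactly one AC subnetwork and at most one DC subnetwork. An attachment $(i,j)$ is called a *port*, and $\mathcal P$ is the set of ports. The *port graph*, with vertices $\mathcal N\cup\mathcal J$ and edges $\mathcal P$, is assumed connected. Each port has a *rating* $r_{ij}\in(0,\infty)$. We also write $b_i$ and $d_i$ for the AC and DC ratings of type $i$.

A system in the class $\mathcal S$ has finitely many buses, at least one of each type. For each $j$, the buses attached to $j$ are joined by a connected graph with nonnegative weights, whose Laplacian satisfies
$$0\preceq L_j\preceq R_j. \tag{1}$$
Here $R_j$ is the diagonal matrix of the ratings of those buses. Each of the following implies (1):

- every rating is at least the largest eigenvalue of $L_j$;
- every rating is at least twice the weighted degree of its bus, as in [2];
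- before Kron reduction, every bus reaches the subnetwork through a single series branch of weight at most its rating.

The larger class $\mathcal S^\pm$ admits negative AC susceptances. There, each AC matrix $L_j$ is any real symmetric matrix that satisfies (1) and whose kernel is spanned by $\mathbf 1$.

Any single system analyzed in [1] is covered by making each bus its own type.

### C. Closed-loop Dynamics

Put $\kappa_{ij}(s)=1/s$ for an AC port and $\kappa_{ij}(s)=h_i(s)$ for a DC port. Let $\Phi$ and $\mathcal K_j$ be the diagonal matrices that contain $\phi_i$ and $\kappa_{ij}$ for every bus. The matrices $L_j$ and $\mathcal K_j$ are padded with zeros. The transfer function from power disturbances to frequencies [1, (11)] is $H=A^{-1}$, where
$$A(s)=G^{-1}K^{-1}+L_{\rm dc}K^{-1}+\tfrac1sL_{\rm ac}=\Phi+\sum_{j}L_j\mathcal K_j. \tag{2}$$
The DC voltages are outputs of $K^{-1}H$. We use the spectral norm and set $\|H(s)\|=\infty$ if $A(s)$ is singular.

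## III. Stability Analysis

### A. Analytical Stability Conditions

Fix $s\in\mathcal D$. Assign a *multiplier* $\mu_j\in\mathbb C$ with $\Re\mu_j>0$ to each subnetwork and a number $f_i\in\mathbb C$ to each type. Define
$$\eta_i=\Re(\bar f_i\phi_i)-\sum_{j:(i,j)\in\mathcal P}\frac{r_{ij}\,|f_i-\mu_j\kappa_{ij}|^2}{4\,\Re\mu_j},\qquad m(s)=\sup_{\mu,f}\ \min_{i\in\mathcal N}\frac{2\eta_i}{1+|f_i|^2}. \tag{3}$$
We call $m$ the *margin* and the terms of the sum the *penalties*. The function $\eta_i$ is concave and positively homogeneous of degree one in $(\mu,f)$. Hence $m\ge0$, and $m$ can be computed by bisection on $\varepsilon$ in the convex constraints
$$\eta_i\ge\tfrac{\varepsilon}{2}\left(1+|f_i|^2\right),\qquad i\in\mathcal N. \tag{4}$$

**Lemma 1** *For $s\in\mathcal D$ and any real symmetric matrices satisfying (1), $\sigma_{\min}(A(s))\ge m(s)$.*

**Condition 1 (Regular bus dynamics)**

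1. All $\phi_i$ and $h_i$ are analytic on a neighborhood of $\overline{\mathbb C}_+$ and real for real $s$, and all $h_i$ are bounded on $\overline{\mathbb C}_+$.
2. All $\phi_i(0)$ are nonnegative and at least one is positive. Types with a DC port have $h_i(0)>0$.
3. As $|s|\to\infty$ in $\overline{\mathbb C}_+$, $\liminf|\phi_i(s)|>0$ for all types, and $g_i(s)\to0$ for types with a DC port.

**Condition 2 (Positive margin)** For all $s\in\mathcal D$, $m(s)>0$.

Condition 1.2 asks for one responsive resource and for converter gains of the usual sign. It allows synchronous condensers and renewables at their maximum power point. Condition 1.3 makes $H$ bounded at high frequency.

Condition 2 has a closed form. Let $\mu$ and $\nu$ be the multipliers of the AC and DC subnetworks of type $i$, and put $X_i=\Re\mu/b_i$ and $Y_i=\Re\nu/d_i$. Completing the square in $f_i$ shows that, for a type without a DC port, $\max_{f_i}\eta_i>0$ is equivalent to
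$$\Re\!\left(\tfrac{\mu}{s}\,\bar\phi_i\right)+X_i|\phi_i|^2>0. \tag{5}$$
For a type with a DC port, it is equivalent to
$$\left|\tfrac\mu s-\nu h_i\right|^2<4\,\Re\!\left(\left(Y_i\tfrac\mu s+X_i\nu h_i\right)\bar\phi_i\right)+4X_iY_i|\phi_i|^2. \tag{6}$$
Thus $m(s)>0$ if and only if some multipliers satisfy (5) or (6), as applicable, for every type.

Inequality (5) can be written as $\Re(\mu(1+b_ig_ik_i/s))>0$, which is the pointwise form of the test in [2]. Inequality (6) is its counterpart for interlinking converters. The left side measures incoherence. The right side shows that limited coupling on either side of the converter can compensate for it.

**Theorem 1 (Worst-case gain)** *Let Condition 1.1 hold. For every $s\in\mathcal D$,*
$$\sup_{\mathcal S}\|H(s)\|=\sup_{\mathcal S^\pm}\|H(s)\|=\frac1{m(s)}.$$

**Theorem 2 (Frequency and DC voltage stability)** *Let Conditions 1.1, 1.2 and 2 hold. Then, for every system in $\mathcal S^\pm$, $H$ and $K^{-1}H$ have no poles in $\overline{\mathbb C}_+$. If Condition 1.3 also holds, both are $\mathscr H_\infty$ stable and*
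$$\sup_{\mathcal S}\|H\|_\infty=\sup_{\mathcal S^\pm}\|H\|_\infty=\sup_{\Re s=0,\ s\ne0}\frac1{m(s)}. \tag{7}$$

**Theorem 3 (Necessity)** *Let Condition 1 hold, and let $m(s_0)=0$ for some $s_0\in\mathcal D$.*

1. *No finite bound on $\|H\|_\infty$ holds throughout $\mathcal S$.*
2. *Every neighborhood of $s_0$ contains a pole of $H$ for some system in $\mathcal S^\pm$.*
3. *If the port graph is a tree, that system can be chosen in $\mathcal S$.*

If $\Re s_0>0$, parts 2 and 3 yield unstable systems. Note also that $m\le\min_i|\phi_i|$. Therefore (7) is infinite if some $\phi_i(0)=0$, because such a bus may be connected arbitrarily weakly. Theorem 2 still certifies each individual system in that case, and Theorem 1 still gives the exact gain at each nonzero frequency.

The tree assumption in part 3 cannot be removed. Attach two converter types to the same AC and DC subnetworks, with unit ratings, $\phi_1=\phi_2=(1+s)/2$, $h_1=1$, and $h_2=100$. For real $s$, replacing $(\mu,f)$ by its real part preserves (4). At $s=1$, inequality (6) thus becomes
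$$(1-\rho h_i)^2<4\rho(2+h_i),\qquad \rho=\nu/\mu>0.$$
It requires $\rho>1/14$ for $i=1$ and $\rho<0.0608$ for $i=2$, so $m(1)=0$.

In every system of $\mathcal S$, however, $A(1)$ is column diagonally dominant with excess $1$, and the columns of $L_{\rm ac}$ have $\ell^1$ norm at most $2$. Strict dominance therefore persists for $|s-1|\le1/4$. With an AC/DC loop, the gain can thus be unbounded over $\mathcal S$ at a point that no pole approaches.

### B. Simplified Stability Conditions

Away from the origin, Condition 2 can be checked from frequency responses.

**Proposition 1** *Let Condition 1 hold, and let no $\phi_i$ vanish in $\mathcal D$. Suppose that, for some $\delta>0$, $m(s)>0$ at all $s\in\mathcal D$ with $\Re s=0$ or $|s|\le\delta$. Then Condition 2 holds.*

Particular multipliers give explicit tests.

**Corollary 1 (Passive buses)** *Let Condition 1.1 hold and let $\xi_i>0$ on $\mathcal D$ for all types. Suppose that, for each $s\in\mathcal D$ and each DC subnetwork $j$, there is $h^\circ_j(s)$ with positive real part such that*
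$$d_i\,|h_i(s)-h^\circ_j(s)|^2<4\,\xi_i(s)\,\Re h^\circ_j(s)\quad\text{for all }(i,j)\in\mathcal P. \tag{8}$$
*Then Condition 2 holds for all AC ratings.*

To compare with [1], let $h_j^\circ$ be the mean of the $h_i$ on subnetwork $j$, and let $\Delta$ be the largest deviation from these means. Condition 2.3 of [1] reads
$$\lambda_{\rm dc}^{\max}\Delta^2<4\Big(\min_i\xi_i\Big)\min_j\Big(\Re h_j^\circ\,\frac{\lambda^{\min}_{{\rm dc},j}}{\lambda_{\rm dc}^{\max}}\Big). \tag{9}$$
Here $\lambda_{\rm dc}^{\max}$ is the largest eigenvalue of $L_{\rm dc}$, and $\lambda^{\min}_{{\rm dc},j}$ is the smallest nonzero eigenvalue of $L_j$.

Inequality (9) implies (8) with $d_i=\lambda_{\rm dc}^{\max}$. In (8), the eigenvalue ratio is absent and each converter uses its own damping $\xi_i$. On a uniform DC chain with $q$ terminals, the first change alone enlarges the admissible $\Delta$ by the factor $\cot(\pi/(2q))\approx2q/\pi$.

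For real rational bus dynamics, the other hypotheses of [1] imply Conditions 1.1 and 1.2 and $\xi_i>0$ on $\mathcal D$. Theorem 2 therefore recovers the conclusion of [1, Thm. 1] whenever $H$ is proper. Properness does not follow from the hypotheses stated in [1]: a single bus with $g=1$ and $k=1+s$ satisfies them and has $H=1+s$. This is the reason for Condition 1.3.

## IV. Application to Common Converter Technologies

### A. Dual-Port GFM Control on Strong DC Networks

Inequalities (8) and (9) both force the converter controls to agree as the DC conductances grow. Using the AC rating, which the converter's own series reactance provides, avoids this.

**Corollary 2 (Arbitrary DC strength)** *Let Condition 1 hold and let $\gamma>0$. Suppose that:*

1. *every type without a DC port satisfies $\Re((1+\gamma s)\phi_i(s))>0$ on $\mathcal D$;*
2. *on each DC subnetwork, $g_i^{-1}=C_is+D_i$ and $k_i=\alpha+\beta_is$, with $C_i,\beta_i>0$, $D_i\ge0$ and a common $\alpha>0$, and there is $\beta^\circ>\alpha\gamma$ with*
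$$b_i(\beta_i-\beta^\circ)^2\le4\alpha\gamma D_i. \tag{10}$$

*Then Condition 2 holds for all DC ratings.*

Thus converters with $D_i>0$ tolerate a fixed spread of derivative gains on DC networks of any strength. For $D_i=0$, (10) requires $\beta_i=\beta^\circ$.

To check the first hypothesis for a bus with $k_i=\alpha_i+\beta_is$ and $\alpha_i,\beta_i>0$, write
$$(1+\gamma s)\phi_i=(1-\alpha_i\gamma/\beta_i)\,\phi_i+(\gamma/\beta_i)\,g_i^{-1}.$$
The hypothesis holds if $\gamma<\beta_i/\alpha_i$, and if $\xi_i>0$ and $\Re g_i^{-1}\ge0$ on $\mathcal D$. For small $\gamma$, this covers synchronous condensers, PV systems with dual-port control, and every turbine-governor generator that passes the bus-level test of [1].

### B. Unequal Steady-State Gains

Condition 2.2 of [1] requires equal gains $k_i(0)$ on each DC subnetwork. Theorem 1 determines how much mismatch is compatible with a size-independent $\mathscr H_\infty$ bound.

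**Corollary 3 (Steady-state coherence)** *Let Condition 1 hold. For types with a DC port, put $\alpha_i=k_i(0)$ and $D_i=g_i^{-1}(0)$. If $\sup_{\mathcal S}\|H\|_\infty<\infty$, then there are numbers $a_j>0$, $j\in\mathcal J$, such that every type joining an AC subnetwork $j$ to a DC subnetwork $j'$ satisfies*
$$d_i(\alpha_i-\alpha_i^\circ)^2<4D_i\alpha_i\alpha_i^\circ,\qquad\alpha_i^\circ=a_{j'}/a_j. \tag{11}$$
*The converse holds if both of the following are true:*

- *the types with a DC port have $g_i^{-1}=C_is+D_i$ and $k_i=\alpha_i(1+\tau s)$, where $\tau\ge0$ is common on each DC subnetwork and $C_i\ge\tau D_i$;*
- *all other types have $\inf_{\mathcal D}\xi_i>0$.*

For example, for two converter types on the same AC and DC subnetworks, (11) is solvable exactly when
$$|\log(\alpha_1/\alpha_2)|<2\operatorname{arsinh}\sqrt{D_1/d_1}+2\operatorname{arsinh}\sqrt{D_2/d_2}.$$

## V. Conclusion

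For the linearized hybrid AC/DC model with bounded coupling, one multiplier per subnetwork determines the worst-case gain at every nonzero frequency. The resulting stability condition improves on that of [1]. No smaller gain bound can be derived from the bus types, subnetwork assignments, and ratings alone.

Exactness refers to the whole class of systems, and a particular network may perform better. For port graphs with cycles and nonnegative susceptances, we have determined the worst-case gain but not the set of attainable poles. That set, as well as AC losses and voltage magnitude dynamics, remains to be studied.

## Appendix

### A. Preliminary Results

Fix $s\in\mathcal D$. Suppose all $\kappa_{ij}$ of some subnetwork $j$ vanish at $s$. Then $L_j$ does not affect $A(s)$, and the penalties of $j$ tend to zero as $\mu_j\to+\infty$. We discard such subnetworks and take $L_j=0$ for them in the weighted systems below.

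Consider weights $t_i>0$ with $\sum_it_i=1$ and numbers $p_{ij}\in\mathbb C$ for $(i,j)\in\mathcal P$. Define
$$x_{ij}=\kappa_{ij}-\frac{p_{ij}}{r_{ij}},\qquad B_j=\sum_it_i\,\bar p_{ij}x_{ij},\qquad W=\sum_it_i\Big|\phi_i+\sum_jp_{ij}\Big|^2.$$
Per unit of bus frequency, $p_{ij}$ represents the power through a port, and $x_{ij}$ represents the angle or voltage behind a series branch of weight $r_{ij}$.

Call $(t,p)$ *feasible* if every $B_j$ is real and nonnegative. Call it *strictly feasible* if moreover all $B_j>0$ and all $x_{ij}\ne0$. Let $W^\star$ be the infimum of $W$ over feasible points.

**Lemma 2 (Duality)** *$W^\star$ is also the infimum of $W$ over strictly feasible points, and $W^\star\le m(s)^2$.*

*Proof.* Use the variables $t_i$ and $\pi_{ij}=t_ip_{ij}$. Then
$$W=\sum_i\frac{|t_i\phi_i+\sum_j\pi_{ij}|^2}{t_i},\qquad B_j=\sum_i\Big(\bar\pi_{ij}\kappa_{ij}-\frac{|\pi_{ij}|^2}{t_ir_{ij}}\Big).$$
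Thus $W$ is convex, $\Re B_j$ is concave, and $\Im B_j$ is linear. The problem is a convex program.

To obtain a strictly feasible point, take any $t$, put $p_{ij}=r_{ij}\kappa_{ij}/2$ where $\kappa_{ij}\ne0$, and take $p_{ij}$ small and nonzero elsewhere. Along the segment in $(t,\pi)$ from any feasible point to this one, each $t_ix_{ij}$ is affine and not identically zero. So all but finitely many points of the segment are strictly feasible. This proves the first claim.

For the second claim we use [14, Thm. 28.2]. Suppose a convex program has a finite value and a feasible point, in the relative interior of its domain, at which its non-affine inequalities are strict. The theorem then gives multipliers for which the infimum of the Lagrangian equals that value.

Here we obtain $\mu_j$ with $\Re\mu_j\ge0$ such that $W-\sum_j\Re(\mu_jB_j)\ge W^\star$ for all $(t,p)$. The left side is $\sum_it_iQ_i$, where
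$$Q_i=\Big|\phi_i+\sum_jp_{ij}\Big|^2+\sum_j\Big(\frac{\Re\mu_j}{r_{ij}}|p_{ij}|^2-\Re(\bar p_{ij}\mu_j\kappa_{ij})\Big).$$
Letting $t_i\to1$ with $p$ fixed gives $Q_i\ge W^\star$ for all $p$.

We may assume $W^\star>0$. Let $0<\varepsilon<\sqrt{W^\star}$. Adding $\delta>0$ to every $\mu_j$ lowers $Q_i$ by at most $\delta\sum_jr_{ij}|\kappa_{ij}|^2/4$. We can therefore arrange that $\Re\mu_j>0$ and $Q_i\ge\varepsilon^2$.

Now $Q_i$ is a strictly convex quadratic in $(p_{ij})_j$. At its minimizer put $w_i=\phi_i+\sum_jp_{ij}$ and $f_i=2w_i$. Stationarity gives
$$p_{ij}=\frac{r_{ij}(\mu_j\kappa_{ij}-f_i)}{2\,\Re\mu_j}.$$
Substituting this and $|w_i|^2=\Re(\bar f_iw_i)-|f_i|^2/4$ gives $Q_i=\eta_i-|f_i|^2/4$. Hence $\eta_i\ge\varepsilon^2+|f_i|^2/4$. By homogeneity, $(\mu,f)/(2\varepsilon)$ satisfies (4), so $m(s)\ge\varepsilon$. ∎

A *weighted system* consists of finitely many *units* $u$, each with a type and a size $n_u>0$, with every type present. Let $N=\operatorname{diag}(n_u)$. Its Laplacians $L_j$ have nonnegative weights, need not be connected, and satisfy
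$$\hat L_j:=N^{-1/2}L_jN^{-1/2}\preceq R_j.$$
In a *signed* weighted system, the AC matrices need only be real and positive semidefinite, with zero row sums and the same bound.

Put $\hat A=\Phi+\sum_j\hat L_j\mathcal K_j$. For $\omega\neq0$ and $w=\Phi\omega+N^{-1}\sum_jL_j\mathcal K_j\omega$, we have $\hat AN^{1/2}\omega=N^{1/2}w$. Therefore
$$\sigma_{\min}(\hat A)^2\le\frac{\sum_un_u|w_u|^2}{\sum_un_u|\omega_u|^2}. \tag{12}$$

**Lemma 3 (Replication)** *For each weighted system there are systems in $\mathcal S$, with matrices $A_q$, and constant isometries $V_q$ such that $A_qV_q=V_q\hat A_q$ at all frequencies. Here $\hat A_q=\Phi+\sum_j\hat L_{j,q}\mathcal K_j$ and $\hat L_{j,q}\to\hat L_j$ as $q\to\infty$. For signed weighted systems the same holds with $\mathcal S^\pm$.*

*Proof.* Let $L_j^0\preceq NR_j$ be the Laplacian of a complete graph with small positive weights on the units attached to $j$. Put $N_q=\operatorname{diag}(\lceil qn_u\rceil)$ and
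$$\hat L_{j,q}=N_q^{-1/2}\big((q-1)L_j+L_j^0\big)N_q^{-1/2}.$$
Then $0\preceq\hat L_{j,q}\preceq R_j$ and $\hat L_{j,q}\to\hat L_j$. On the units attached to $j$, its kernel is spanned by $N_q^{1/2}\mathbf 1$.

Replace unit $u$ by $\lceil qn_u\rceil$ buses of its type. Let column $u$ of $V_q$ be the normalized indicator vector of these buses. With $R_j$ now the rating matrix of the buses, set
$$L_j'=V_q\hat L_{j,q}V_q^{\mathsf T}+R_j(I-V_qV_q^{\mathsf T}).$$
Since $R_j$ commutes with the projection $V_qV_q^{\mathsf T}$, the matrix $L_j'$ is symmetric and satisfies (1). On the buses attached to $j$, its kernel is spanned by $\mathbf 1$.

An entry of $L_j'$ between buses of different units has the sign of the corresponding entry of $\hat L_{j,q}$. An entry between two buses of the same unit $u$, of type $i$, is $((\hat L_{j,q})_{uu}-r_{ij})/\lceil qn_u\rceil\le0$. So the system lies in the stated class. Finally, $L_j'V_q=V_q\hat L_{j,q}$, and $\Phi$ and $\mathcal K_j$ are constant on each unit. ∎

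Below, $\zeta$ ranges over the three cube roots of unity. A *triple of type $i$ and amplitude $c\ne0$* consists of three units of type $i$, each of size $t_i/|c|^2$, with frequencies $\omega_u=\zeta c$. Each such unit has $n_u|\omega_u|^2=t_i$.

**Lemma 4 (Hubs)** *Let $(t,p)$ be strictly feasible, $j\in\mathcal J$, and $U\in\mathbb C\setminus\{0\}$. For each type $i$ attached to $j$, take a triple of amplitude $c_i=U/x_{ij}$. Then there is a Laplacian $L\preceq NR_j$ with nonnegative weights on these units such that*
$$(L\mathcal K_j\omega)_u=n_u\,p_{ij}\,\omega_u\quad\text{for each unit $u$ of type $i$.} \tag{13}$$

*Proof.* Introduce three hub nodes with potentials $\zeta U$. The unit with frequency $\zeta c_i$ has potential $\kappa_{ij}\zeta c_i$. Join it to hub $\zeta$ by a branch of weight $n_ur_{ij}$. This branch carries
$$n_ur_{ij}(\kappa_{ij}-x_{ij})\zeta c_i=n_up_{ij}\omega_u.$$
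Because $B_j$ is real, the total flow into hub $\zeta$ is
$$\zeta\sum_i\frac{t_ip_{ij}}{\bar c_i}=\frac{\zeta}{\bar U}\sum_it_ip_{ij}\bar x_{ij}=\frac{B_j}{|U|^2}\,\zeta U.$$
Join the hubs by a triangle with weights $B_j/(3|U|^2)>0$. The triangle carries exactly this flow away from each hub, so the hubs have zero net injection.

Kron reduction of the hubs gives a Laplacian $L$ with nonnegative weights [15] that satisfies (13). Its quadratic form is the minimum of the unreduced form over the hub potentials. Setting those potentials to zero shows $L\preceq NR_j$. ∎

### B. Proof of the Main Results

*Proof of Lemma 1.* Let (4) hold with $\varepsilon>0$, and let $\omega\ne0$. Define $y$ by multiplying each entry of $\omega$ by the $f_i$ of its type.

On subnetwork $j$, write $x=\mathcal K_j\omega$ and $y=\mu_jx+e$. The Cauchy–Schwarz inequality for $L_j$ gives
$$\Re(y^*L_jx)=\Re\mu_j\;x^*L_jx+\Re(e^*L_jx)\ge-\frac{e^*L_je}{4\Re\mu_j}\ge-\frac{e^*R_je}{4\Re\mu_j}.$$
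The entry of $e$ at a bus $u$ of type $i$ is $(f_i-\mu_j\kappa_{ij})\omega_u$. Summing over $j$ and using (4),
$$\|y\|\,\|A\omega\|\ge\Re(y^*A\omega)\ge\sum_u\eta_{i(u)}|\omega_u|^2\ge\tfrac\varepsilon2\left(\|\omega\|^2+\|y\|^2\right),$$
where $i(u)$ is the type of $u$. Hence $y\ne0$ and $\|A\omega\|\ge\varepsilon\|\omega\|$. ∎

*Proof of Theorem 1.* By Lemma 1 and $\mathcal S\subseteq\mathcal S^\pm$, it suffices to show $\inf_{\mathcal S}\sigma_{\min}(A(s))\le m(s)$.

Let $(t,p)$ be strictly feasible. For $z\in\mathbb Z^{\mathcal P}$ put
$$c(z)=\prod_{(i,j)\in\mathcal P}x_{ij}^{\,z_{ij}}.$$
Let $e_{ij}$ be the standard basis of $\mathbb Z^{\mathcal P}$, and let $Z_q=\{1,\dots,q\}^{\mathcal P}$ with $q\ge3$. For every type $i$ and every $z\in Z_q$, take a triple $(i,z)$ of amplitude $c(z)$.

Fix $j$. Consider each $z'\in\mathbb Z^{\mathcal P}$ such that $z'-e_{ij}\in Z_q$ for all $i$ attached to $j$. The triples $(i,z'-e_{ij})$ have amplitudes $c(z')/x_{ij}$, so Lemma 4 applies to them with $U=c(z')$. Different $z'$ give disjoint groups of triples. Let $L_j$ be the direct sum of the resulting Laplacians, extended by zero to the remaining units. Doing this for every $j$ defines a weighted system.

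If $z\in\{2,\dots,q-1\}^{\mathcal P}$, then for each port $(i,j)$ the triple $(i,z)$ belongs to the group $z'=z+e_{ij}$. By (13), its units satisfy
$$w_u=\Big(\phi_i+\sum_jp_{ij}\Big)\omega_u.$$
For other $z$, some terms of the sum may be absent. In all cases $|w_u|^2\le M|\omega_u|^2$, where $M=\max_i(|\phi_i|+\sum_j|p_{ij}|)^2$.

Since $n_u|\omega_u|^2=t_i$ does not depend on $z$, (12) gives
$$\sigma_{\min}(\hat A(s))^2\le W+M\left(1-(1-2/q)^{|\mathcal P|}\right).$$
By Lemma 3, $\inf_{\mathcal S}\sigma_{\min}(A(s))\le\sigma_{\min}(\hat A(s))$. Let $q\to\infty$, and then take the infimum over $(t,p)$. Lemma 2 yields
$$\inf_{\mathcal S}\sigma_{\min}(A(s))^2\le W^\star\le m(s)^2.\qquad∎$$

*Proof of Theorem 2.* By Lemma 1, $H$ is analytic at every point of $\mathcal D$.

Near the origin, write $A=A_0+L_{\rm ac}/s$, where $A_0=\Phi+L_{\rm dc}K^{-1}$ is analytic. Let the columns of $E$ be the indicator vectors of the AC subnetworks, so that they span $\ker L_{\rm ac}$. Let the columns of $F$ be a basis of the orthogonal complement, and put $T=[E\ \ F]$. Then
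$$\tilde A(s)=\operatorname{diag}(I,sI)\,T^{\mathsf T}AT=\begin{bmatrix}E^{\mathsf T}A_0E&E^{\mathsf T}A_0F\\ sF^{\mathsf T}A_0E&sF^{\mathsf T}A_0F+F^{\mathsf T}L_{\rm ac}F\end{bmatrix}$$
is analytic at $0$, and $F^{\mathsf T}L_{\rm ac}F\succ0$.

Consider $Z=E^{\mathsf T}A_0(0)E$. By Condition 1.2, its off-diagonal entries are nonpositive, and they are negative exactly when a DC line joins the two AC subnetworks. Thus $Z$ is irreducible, because the system is connected. Since $\mathbf 1^{\mathsf T}L_{\rm dc}=0$, each column sum of $Z$ is the sum of $\phi_i(0)$ over the buses of one AC subnetwork. These sums are nonnegative and at least one is positive.

An irreducible, diagonally dominant matrix with one strictly dominant column is invertible [16, Cor. 6.2.27]. Hence $\tilde A(0)$ is invertible, and
$$H=T\tilde A^{-1}\operatorname{diag}(I,sI)\,T^{\mathsf T}$$
is analytic at $0$. By Condition 1.1, $K^{-1}H$ is analytic on $\overline{\mathbb C}_+$ as well.

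For large $|s|$, write $A=(I+\sum_jL_j\mathcal K_j\Phi^{-1})\Phi$. Condition 1.3 gives $\mathcal K_j\Phi^{-1}\to0$ and bounds $\Phi^{-1}$. So there are constants $\rho_0,c_0$, depending only on the types and ratings, such that
$$\|A(s)^{-1}\|\le c_0\quad\text{for } s\in\mathcal D,\ |s|\ge\rho_0, \tag{14}$$
whenever (1) holds. Thus $H$ and $K^{-1}H$ are bounded on $\overline{\mathbb C}_+$. The $\mathscr H_\infty$ norm is then the supremum over the imaginary axis, and (7) follows from Theorem 1. ∎

*Proof of Theorem 3.* A bound $\|H\|_\infty\le c$ implies $\sigma_{\min}(A(s_0))\ge1/c$ by continuity. Part 1 therefore follows from Theorem 1.

For the other parts, let $(t,p)$ be strictly feasible at $s_0$. We construct a weighted system with one triple per type, of amplitude $c_i$, that satisfies (13) at every port.

If the port graph is a tree, the equations $U_j=x_{ij}c_i$, $(i,j)\in\mathcal P$, have a solution in nonzero numbers, found by proceeding outward from a root. Apply Lemma 4 to each subnetwork.

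For a general port graph, put $c_i=1/x_{ij}$ if $(i,j)$ is a DC port, and $c_i=1$ if $i$ has no DC port. Apply Lemma 4 with $U=1$ to each DC subnetwork. For an AC subnetwork $j$, let $n_i=t_i/|c_i|^2$ and define, over the types attached to $j$,
$$v=(\sqrt{n_i}\,c_i\kappa_{ij})_i,\qquad y=(\sqrt{n_i}\,c_ip_{ij})_i,\qquad R=\operatorname{diag}(r_{ij})_i.$$
Then $y^*v=B_j+y^*R^{-1}y>0$. Consequently, $M=yy^*/(y^*v)$ satisfies $Mv=y$ and $0\preceq M\preceq R$.

Let $\chi\in\mathbb C^3$ list the cube roots of unity and put $\Pi=\chi\chi^*/3$. The projections $\Pi$ and $\bar\Pi$ are mutually orthogonal and annihilate $\mathbf 1$. Therefore
$$\hat L_j=M\otimes\Pi+\bar M\otimes\bar\Pi$$
is real symmetric, satisfies $0\preceq\hat L_j\preceq R\otimes I$, and annihilates $N^{1/2}\mathbf 1$. It maps $v\otimes\chi$ to $y\otimes\chi$, which is (13). This gives a signed weighted system.

In both cases, (12) gives $\sigma_{\min}(\hat A(s_0))^2\le W$. By Lemma 2, we can choose a sequence of points $(t,p)$ with $W\to0$. The matrices $\hat L_j$ are bounded and have the fixed dimension $3|\mathcal N|$, so they converge along a subsequence. The limit $\hat A_\infty$ is singular at $s_0$. By (14), $\det\hat A_\infty$ is not identically zero.

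Lemma 3 and a diagonal selection now give systems in $\mathcal S$, respectively $\mathcal S^\pm$, with $A_qV_q=V_q\hat A_q$ and $\hat A_q\to\hat A_\infty$ uniformly near $s_0$. By Hurwitz's theorem, $\det\hat A_q$ has zeros converging to $s_0$. At these points $A_q$ is analytic and singular, and $\det A_q\not\equiv0$ by (14). They are therefore poles of $A_q^{-1}$. ∎

### C. Proof of the Simplified Conditions

*Proof of Proposition 1.* Take $\rho_0>\delta$ in (14). By Theorem 1, $m\ge1/c_0$ for $|s|\ge\rho_0$. Let $\Omega=\{s\in\mathcal D:\delta\le|s|\le\rho_0\}$. As a supremum of continuous functions, $m$ is lower semicontinuous. Hence $m\ge\varepsilon>0$ on $\partial\Omega$.

Take any system and replace each $L_j$ by $\theta L_j$, with $\theta\in[0,1]$. By Lemma 1, $\det A$ has no zero on $\partial\Omega$ for any $\theta$. At $\theta=0$ it has no zero in $\Omega$, so by the argument principle it has none at $\theta=1$. The maximum principle gives $\|H\|\le1/\varepsilon$ on $\Omega$ for every system. By Theorem 1, $m\ge\varepsilon$ on $\Omega$. ∎

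*Proof of Corollary 1.* Take $f_i=1$, with $\mu_j=s+\epsilon$ on AC subnetworks and $\mu_j=1/h_j^\circ$ on DC subnetworks. The AC penalty is at most $b_i\epsilon/(4|s|^2)$. The DC penalty equals $d_i|h_i-h_j^\circ|^2/(4\Re h_j^\circ)$. Thus all $\eta_i>0$ for small $\epsilon>0$. ∎

*Proof of Corollary 2.* Put $\psi=1+\gamma s$. On each DC subnetwork put $k^\circ=\alpha+\beta^\circ s$ and $\tau=\beta^\circ/\alpha>\gamma$. For $s\in\mathcal D$,
$$\Re(\psi\,\overline{k^\circ})=\alpha\left(1+(\gamma+\tau)\Re s+\gamma\tau|s|^2\right)\ge\alpha|\psi|^2,$$
$$\Re(s\psi\,\overline{k^\circ})=\alpha\left(\Re s+\tau|s|^2+\gamma\Re(s^2)+\gamma\tau|s|^2\Re s\right)>0.$$

Use the AC multipliers $s/\psi$, whose real part is at least $\gamma|s|^2/|\psi|^2$, and the DC multipliers $k^\circ/\psi$. For a type without a DC port, $f_i=1/\psi$ gives $\eta_i=\Re(\psi\phi_i)/|\psi|^2>0$. For the other types, $f_i=k^\circ h_i/\psi$ makes the DC penalty vanish, and
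$$\frac{\eta_i}{|h_i|^2}\ge\frac{\Re\big((C_is+D_i)\psi\,\overline{k^\circ}\big)}{|\psi|^2}-\frac{b_i(\beta_i-\beta^\circ)^2}{4\gamma}>\alpha D_i-\frac{b_i(\beta_i-\beta^\circ)^2}{4\gamma}\ge0.\qquad∎$$

*Proof of Corollary 3.* Suppose the uniform bound holds. By Theorem 1, (4) is feasible for all real $s>0$ with a fixed $\varepsilon>0$. As noted in Section III-A, $\mu$ and $f$ can be taken real.

Let $s\downarrow0$. Since $f_i\phi_i\ge\varepsilon(1+f_i^2)/2$, the $f_i$ stay bounded, and so do all penalties. Along a subsequence, $f_i\to f_i^\star$ with $f_i^\star\phi_i(0)>0$. Hence $f_i^\star>0$.

At an AC port, the bounded penalty gives $(f_i-\mu_j/s)^2\le cs\,(\mu_j/s)$ for a constant $c$. So $\mu_j/s$ is bounded and converges to $f_i^\star$. Thus $f_i^\star$ takes a common value $a_j$ on subnetwork $j$.

At a DC port, $(f_i-\mu_{j'}h_i)^2\le c\mu_{j'}$ keeps $\mu_{j'}$ in a compact subset of $(0,\infty)$. Along a further subsequence, $\mu_{j'}\to a_{j'}>0$. Dropping the AC penalty from (4) and passing to the limit gives
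$$a_j\left(\frac{D_i}{\alpha_i}-\frac{d_i(\alpha_i-\alpha_i^\circ)^2}{4\alpha_i^2\alpha_i^\circ}\right)>0, \tag{15}$$
which is (11).

For the converse, take $f_i=a_j$ and $\mu_j=a_j(s+\epsilon)$ on each AC subnetwork $j$, and $\mu_{j'}=a_{j'}(1+\tau s)$ on each DC subnetwork $j'$. The AC penalties vanish as $\epsilon\downarrow0$. For a type with a DC port,
$$\alpha_i\phi_i=D_i+(C_i-\tau D_i)\frac{s}{1+\tau s},$$
so $\xi_i\ge D_i/\alpha_i$. The limit of $\eta_i$ is therefore at least the left side of (15). For every other type, the limit is $a_j\xi_i$. Hence $\inf_{\mathcal D}m>0$, and Theorem 2 gives the uniform bound. ∎
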